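\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1truein]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Quasi-Likelihood Analysis of Fractional Brownian Motion with Drift under Adaptively Chosen Observation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fractional Brownian motion with drift is observed at $n$ times in $[0,1]$, each chosen from the earlier observations by an unknown rule. We assume that the times are at least $\exp(-n^{\alpha})$ apart for some $\alpha<1/2$, that the drift changes the law of the process absolutely continuously, and that the Hurst parameter $H$ is interior to a given compact subinterval of $(0,1)$. We prove that no such rule can hide $H$: with probability tending to one, the conditional Fisher information for $H$, with the volatility unknown, is at least of order $n$. A tapered quasi-likelihood estimator is $\sqrt{n}$-consistent under every such rule, whereas the worst-case error of the quasi-maximum likelihood estimator is of exact order $\sqrt{(\log n)/n}$. If the normalized information converges in probability to a nonsingular limit, the latter estimator is asymptotically mixed normal and the drift causes no asymptotic bias.
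\end{abstract}

\section{Introduction}
On a complete probability space $(\Omega,\mathcal F,P)$, let $X=\{X_t\}_{t\in[0,1]}$ satisfy
\begin{equation}\label{model}
\mathrm{d}X_t=\mu_t\dd t+\sigma\dd B^H_t,\qquad X_0=\xi_0,
\end{equation}
where $B^H$ is a fractional Brownian motion (fBm) and $\mu$ is an unknown drift. We study the estimation of $\theta=(H,\sigma)$ from the pairs $(\tau_j,X_{\tau_j})$, $j=0,\dots,n$, when each time $\tau_j$ may depend on the values observed before it. This happens when a process is recorded more often after a large move, or when a sequential design refines the region that looks most interesting. The rule that produces the times is a nuisance, as is the drift.

The grid $\tau_j=j/n$ is well understood. Without drift, local asymptotic normality was proved in \cite{BF} and efficiency of the Whittle estimator in \cite{FT}. Takabatake \cite{T} showed that a constant drift leaves the limit law of this estimator unchanged for every $H$. The model for that result is the Brownian case, where more is known: inference on the volatility also survives data-dependent sampling \cite{GJ,F}. Those results use the Markov or the martingale property, and they treat $H=1/2$ as known.

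When the roughness is unknown, the results of which we are aware take the design to be deterministic or independent of the process. See \cite{Loh} for quadratic variations, \cite{KKM} for consistency of maximum likelihood on quasi-uniform designs, and \cite{SW,Unified} for recent likelihood theory. Sequential maximum likelihood from noisy observations is studied in \cite{Wang} in connection with a particular optimization algorithm. We know of no earlier rate for $H$ under a general adaptive rule.

Adaptivity does not change the form of the likelihood, but it might destroy the information in it. If two parameter values give the same conditional mean and variance at some point, an observation there cannot distinguish them, and a rule is free to search for such points. Moreover, the sample is no longer Gaussian given the design, so the information is no longer a trace of covariance matrices. Under Assumptions~\ref{ass-rule} and \ref{ass-drift} below, we prove the following.
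\begin{enumerate}[(1)]
\item Every rule collects information at least of order $n$ about $H$. The times need not be increasing or become dense, and the rule need not be continuous or stationary.
\item One estimator, which knows neither the rule nor the drift, is $\sqrt n$-consistent under every rule. The quasi-maximum likelihood estimator (QMLE) loses exactly a factor $\sqrt{\log n}$ in the worst case.
\item If the normalized information converges in probability to a nonsingular limit, the QMLE is asymptotically centered mixed normal in spite of the drift. This carries the principle of \cite{T} over to adaptive sampling.
\end{enumerate}

The main step is (1). A rule that learns little must place almost all its points at one particular scale. On the line such points fill long intervals, and so they reveal the increments at a much larger scale, where the two parameter values disagree. To make this quantitative we prove stability bounds for the prediction of fBm that are uniform over all finite designs, and a concentration inequality that is uniform over all rules.

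Section~\ref{s-prel} contains preliminaries and Section~\ref{s-main} the main theorems. Section~\ref{s-proof} deduces them from two lemmas, which are proved in Sections~\ref{s-holder} and \ref{s-key}.

\section{Preliminary Results}\label{s-prel}
\subsection{Fractional Brownian Motion}
The fBm $\{B^H_t\}_{t\in\R}$ is the continuous centered Gaussian process with $B^H_0=0$ and $E[(B^H_t-B^H_s)^2]=|t-s|^{2H}$. A \emph{contrast} is a finitely supported signed measure $\nu$ of total mass zero. With $C_H:=\Gamma(2H+1)\sin(\pi H)/(2\pi)$,
\begin{equation}\label{spectral}
|\nu|_H^2:=\mathrm{Var}[\nu(B^H)]=C_H\int_\R|\widehat\nu(\lambda)|^2|\lambda|^{-1-2H}\dd\lambda .
\end{equation}
The Cameron--Martin space $\mathcal H_H$ consists of the functions, modulo constants, with
\[
\|f\|_H^2:=(4\pi^2C_H)^{-1}\int_\R|\lambda|^{2H-1}|\widehat{f'}(\lambda)|^2\dd\lambda<\infty .
\]
We have $\nu(f)=\langle k^H_\nu,f\rangle_H$ and $\|k^H_\nu\|_H=|\nu|_H$, where $k^H_\nu:=-\frac12\,\nu*|\cdot|^{2H}$. If $x$ is at distance at least $r$ from the rest of the support of $\nu$, testing $\nu$ on a smooth bump of width $r$ gives
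\begin{equation}\label{bump}
|\nu|_H\ge c\,|\nu(\{x\})|\,r^H .
\end{equation}

Let $S\ni0$ be finite. We write $\Pi^H_Sf$ for the unique function that agrees with $f$ on $S$ and is a constant plus $k_\nu^H$ for a contrast $\nu$ on $S$. Modulo constants, $\Pi^H_S$ is an orthogonal projection in $\mathcal H_H$. Given its values on $S$, the process $B^H$ has mean $\Pi^H_SB^H$ and a covariance that we denote by $c_H(x,y|S)$. By \eqref{bump},
\begin{equation}\label{lnd}
c\,d(x,S)^{2H}\le c_H(x,x|S)\le d(x,S)^{2H}.
\end{equation}
The components of $\R\setminus S$ are called \emph{cells}.

\subsection{Notation}
Let $\Theta:=\Theta_H\times(0,\infty)$ with $\Theta_H=[H_-,H_+]\subset(0,1)$. The true value is $\theta_0=(H_0,\sigma_0)$, and $H_-<H_0<H_+$. Positive constants $c,C$ depend only on $\Theta_H$ and on any displayed subscripts. For a vector $z$, $|z|$ is the Euclidean norm and $z_{\le k}:=(z_1,\dots,z_k)$. For a function $f$ on $S$, set $[f]_\gamma:=\max_{x\ne y\in S}|f(x)-f(y)|/|x-y|^\gamma$.

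Given distinct times $\tau_0=0,\tau_1,\dots,\tau_n$, put $S_j:=\{\tau_0,\dots,\tau_j\}$, $r_j:=d(\tau_j,S_{j-1})$ and
\[
m_j(H):=\Pi^H_{S_{j-1}}X(\tau_j),\qquad v_j(H):=c_H(\tau_j,\tau_j|S_{j-1}),\qquad
Z^\theta_j:=\frac{X_{\tau_j}-m_j(H)}{\sigma\sqrt{v_j(H)}} .
\]
We write $Z_j:=Z_j^{\theta_0}$ and $\zeta_j:=Z_j^2-1$. Set $\chi^H_j:=\Pi^H_{S_j}1_{\{\tau_j\}}$ and $\phi^H_j:=\sqrt{v_j(H)}\,\chi^H_j$. The $\phi^H_j$ arise from Gram--Schmidt orthonormalization in $\mathcal H_H$, so for every contrast $\nu$,
\begin{gather}
\Pi^H_{S_k}X=X_0+\sum_{j\le k}(X_{\tau_j}-m_j(H))\chi^H_j=X_0+\sigma\sum_{j\le k}Z^\theta_j\phi^H_j,\label{newton}\\
\sum_{j\le k}\nu(\phi^H_j)^2=\nu(\Pi^H_{S_k}k^H_\nu)=|\nu|_H^2-\iint c_H(x,y|S_k)\,\nu(\mathrm dx)\nu(\mathrm dy).\label{explained}
\end{gather}

\section{Main Result}\label{s-main}
\subsection{Sampling Rules and Estimators}
Let $U$ be a random element of a Polish space that contains $\xi_0$ and all auxiliary randomness used in sampling. Put $\mathcal G_j:=\sigma(U,X_{\tau_0},\dots,X_{\tau_j})$. The rule may change arbitrarily with $n$.

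\begin{assumption}\label{ass-rule}
Each $\tau_j$, $1\le j\le n$, is $\mathcal G_{j-1}$-measurable with values in $[0,1]$, and $r_j\ge\exp(-n^\alpha)$ for a fixed $\alpha\in(0,1/2)$.
\end{assumption}

Identify $P$ with the law of $(U,X)$. Let $P_0$ be the law under which $U$ has the same distribution, while $X-\xi_0$ is independent of $U$ and distributed as $\sigma_0B^{H_0}$.

\begin{assumption}\label{ass-drift}
$P$ is absolutely continuous with respect to $P_0$.
\end{assumption}

Under $P_0$, induction on $j$ shows that the law of $X$ given $\mathcal G_j$ is computed as if the times were deterministic; see also \cite{BBG}. In particular, $Z_j$ is standard normal and independent of $\mathcal G_{j-1}$. Ignoring the drift, we therefore set
\[
l_j(\theta):=-\tfrac12\log(\sigma^2v_j(H))-\tfrac12(Z^\theta_j)^2,\qquad
L_n(\theta):=\sum_{j=1}^nl_j(\theta),\qquad \widetilde L_n(\theta):=\sum_{j=1}^n\frac jn\,l_j(\theta).
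\]
The QMLE $\widehat\theta_n=(\widehat H_n,\widehat\sigma_n)$ is a measurable maximizer of $L_n$ on $\Theta$. The \emph{tapered estimator} $\widetilde\theta_n=(\widetilde H_n,\widetilde\sigma_n)$ is a measurable maximizer of $\widetilde L_n$ on the almost surely compact set
\[
\{\theta\in\Theta:\ L_n(\theta)\ge L_n(\widehat\theta_n)-\log^2n\}.
\]
With $a_j:=\frac12\partial_H\log v_j(H_0)$ and $b_j:=\partial_Hm_j(H_0)/(\sigma_0\sqrt{v_j(H_0)})$, the conditional information matrix for $\vartheta:=(H,\log\sigma)$ and the information left for $H$ are
\[
I_n:=\sum_{j=1}^n\begin{pmatrix}2a_j^2+b_j^2&2a_j\\2a_j&2\end{pmatrix},\qquad
J_n:=\min_{a\in\R}\sum_{j=1}^n\{2(a_j-a)^2+b_j^2\}.
\]
We write $\widehat J_n$ for $J_n$ with $\theta_0$ replaced by $\widehat\theta_n$.

\begin{remark}[\it Scope]\rm
By the Cameron--Martin theorem, Assumption~\ref{ass-drift} holds if $(U,\mu)$ is independent of the fBm and $\mu$ is constant, or H\"older continuous of an order greater than $\max(H_0-\frac12,0)$. By Girsanov's theorem \cite{NO}, it also holds if $U$ is independent of the fBm and $\mu_t$ is a bounded Lipschitz function of $X_t$. It does not cover every constant drift that anticipates the noise, which \cite{T} allows on the grid. Assumption~\ref{ass-rule} excludes times, such as hitting times, that use unobserved parts of the path.
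\end{remark}

\subsection{Asymptotic Properties of the Estimators}
\begin{theorem}\label{thm-rate}
Under Assumptions~\ref{ass-rule} and \ref{ass-drift}, the following hold as $n\to\infty$.
\begin{enumerate}[$(1)$]
\item $P(J_n\ge cn)\to1$, where $c>0$ depends only on $\Theta_H$.
\item $\widetilde H_n-H_0=O_P(n^{-1/2})$ and $\widetilde\sigma_n-\sigma_0=O_P(n^{-1/2}\max_j|\log r_j|)$.
\item $\widehat H_n-H_0=O_P(\sqrt{(\log n)/n})$.
\end{enumerate}
Moreover, for each $\theta_0$ and $\alpha$ there are rules with increasing times that satisfy Assumption~\ref{ass-rule} for large $n$, and a constant $c'>0$, such that
\begin{equation}\label{lower}
\liminf_{n\to\infty}P_0\Big(\widehat H_n-H_0\ge c'\sqrt{(\log n)/n}\Big)>0 .
\end{equation}
\end{theorem}

Since the sequence of rules is arbitrary, (1)--(3) hold uniformly over rules. The rate for $H$ in (2) is optimal in the worst case, because it is optimal on the grid \cite{BF}.

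\begin{theorem}\label{thm-clt}
Suppose in addition that $\varphi_n^\top I_n\varphi_n\to\Gamma$ in $P$-probability, for deterministic invertible matrices $\varphi_n$ and an almost surely positive definite random matrix $\Gamma$. Then, stably in law with respect to $\sigma(U,X)$,
\[
\varphi_n^{-1}(\widehat\vartheta_n-\vartheta_0)\to\Gamma^{-1/2}N,
\]
where $N$ is an independent standard normal vector. Furthermore,
\[
\widehat J_n^{1/2}(\widehat H_n-H_0)\stackrel{\mathcal L}{\to}\mathcal N(0,1).
\]
If $P=P_0$, the driftless model is locally asymptotically mixed normal at $\vartheta_0$, and the QMLE is asymptotically efficient in the sense of \cite{Jeg}.
\end{theorem}

\begin{remark}[\it Tapering]\rm
Since $a_j=\log r_j+O(1)$, the parameters $\log\sigma$ and $H$ act as intercept and slope in a regression on the adaptively chosen regressors $\log r_j$. Logarithmic losses in such regressions are known \cite{LW,KD}, and \eqref{lower} transfers that mechanism to fBm. The loss builds up over geometrically growing stages of early observations. The weights $j/n$ make their contributions summable.
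\end{remark}

\begin{remark}[\it Convergence of the Information]\label{rem-few}\rm
The extra hypothesis of Theorem~\ref{thm-clt} is a restriction on the rule. If the design has only polynomially many possible outcomes, Section~\ref{s-lower} shows that $I_n$ is asymptotically equivalent to the ordinary Fisher matrix of the realized design. The hypothesis then concerns the designs alone. For deterministic times it holds with $\Gamma$ the identity.
\end{remark}

\section{Proof of Theorems~\ref{thm-rate} and \ref{thm-clt}}\label{s-proof}
Convergence in probability and tightness pass from $P_0$ to $P$, so we work under $P_0$ unless stated otherwise. We write ``w.h.p.'' for ``with probability tending to one''.

\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem-holder}
The following holds for every sufficiently small $\kappa>0$, depending on $\Theta_H$. Let $h\in\Theta_H$, let $S\ni0$ be finite, $f:S\to\mathbb C$ and $x,y\in\R$, and let $x'$ be a point of $S$ nearest to $x$. Then $\Pi^H_Sf(x)$ and $c_H(x,y|S)$ extend holomorphically to $|H-h|<2\kappa$. On this disc, for $|\gamma-h|\le2\kappa$,
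\[
|\Pi^H_Sf(x)-f(x')|\le C[f]_\gamma\,d(x,S)^\gamma,\qquad
|c_H(x,y|S)|\le C\,d(x,S)^h\,d(y,S)^{2\re H-h}.
\]
\end{lemma}

We fix such a $\kappa\le1/2$ with $2H_++5\kappa\le2$. Write $\epsilon:=H-H_0$, $s:=\log(\sigma/\sigma_0)$ and
\[
\rho_j:=\frac{\sigma_0\sqrt{v_j(H_0)}}{\sigma\sqrt{v_j(H)}},\qquad
\beta_j:=\frac{m_j(H_0)-m_j(H)}{\sigma_0\sqrt{v_j(H_0)}},\qquad
D_j(\theta):=(Z_j^\theta-Z_j)^2+\frac{(\rho_j-1)^2}{1+\rho_j^2}.
\]
Then $\rho_j,\beta_j$ are $\mathcal G_{j-1}$-measurable and $Z_j^\theta=\rho_j(Z_j+\beta_j)$. The last fraction is comparable to $\min(1,\log^2\rho_j)$. The next lemma is the core of the paper.

\begin{lemma}\label{lem-key}
There are $\eta,c_0\in(0,1)$, depending only on $\Theta_H$, such that for all $\delta,p>0$, every rule and every $\theta\in\Theta$ with $|\epsilon|\ge n^{-1/2+\delta}$,
\[
P_0\Big(|Z^\theta-Z|^2\le\eta n,\ \ \sum_{j>\eta n}D_j(\theta)\le c_0n\epsilon^2\Big)\le C_{\delta,p}\,n^{-p}.
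\]
\end{lemma}

We record four estimates. First, Lemma~\ref{lem-holder}, \eqref{lnd} and Cauchy's inequality give
\begin{equation}\label{vbound}
\big|\partial_H^i\log\big(v_j(H)r_j^{-2H}\big)\big|\le C\quad(i=1,2,\ H\in\Theta_H),\qquad |a_j-\log r_j|\le C .
\end{equation}
Second, take $\gamma=H_0-n^{-\alpha}$. The modulus of continuity of $X$ is almost surely $O(r^{H_0}\sqrt{\log(e/r)})$, so its $\gamma$-H\"older seminorm on $[0,1]$ is $O_P(n^{\alpha/2})$. Also $r_j^\gamma\le e\,r_j^{H_0}$. Hence w.h.p.
\begin{equation}\label{mbound}
\max_j\sup_{|H-H_0|\le\kappa}\big(|\partial_H\beta_j|+|\partial_H^2\beta_j|\big)\le n^\alpha .
\end{equation}
Third, let $\nu$ be a contrast on $S_n$ with $\max_x|\nu(\{x\})|=1$. By \eqref{bump}, $c\exp(-n^\alpha)\le|\nu|_H\le n$ on a neighbourhood of $\Theta_H$. By \eqref{spectral}, $\log(|\nu|_H^2/C_H)$ is convex in $H$, so it is $Cn^\alpha$-Lipschitz on $\Theta_H$ for large $n$. The covariance matrix $\Sigma_H$ of $B^H$ at the points $\tau_1,\dots,\tau_n$, regarded as fixed, thus satisfies
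\begin{equation}\label{compare}
\Sigma_H\le\exp(Cn^\alpha|H-H'|)\,\Sigma_{H'},\qquad H,H'\in\Theta_H .
\end{equation}
Fourth, let $c_j,c'_j$ be $\mathcal G_{j-1}$-measurable and let $t>0$ satisfy $t|c_j|\le1/4$. The conditional mean of $\exp\{\pm t(c_j\zeta_j+c_j'Z_j)\}$ is at most $\exp\{2t^2(c_j^2+c_j'^2)\}$. So with probability at least $1-2n^{-10}$,
\begin{equation}\label{expo}
\Big|\sum_j(c_j\zeta_j+c'_jZ_j)\Big|\le2t\sum_j(c_j^2+c_j'^2)+\frac{10\log n}{t}.
\end{equation}

\subsection{Localization}
Set $\ell_j:=l_j(\theta)-l_j(\theta_0)$, $\ell:=\sum_j\ell_j$ and $\delta:=(1-2\alpha)/8$. Define
\[
\mathcal R:=\{|\epsilon|\le n^{-1/2+2\delta},\ |s|\le n^{-2\delta}\},\qquad
\mathcal M:=\{\theta\in\Theta:(\epsilon,s)\in n^{-4}\mathbb Z^2,\ |s|\le n\}.
\]
The net $\mathcal M$ has $O(n^9)$ points. We claim that w.h.p.
\begin{equation}\label{local}
\{\theta:\ell(\theta)\ge-\log^2n\}\subset\mathcal R,\qquad \sup_\Theta\ell\le C\log n .
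\end{equation}

Put $t=(\rho_j-1)^2/(1+\rho_j^2)$ and $y=\rho_j^2\beta_j^2/(1+\rho_j^2)$. Multiplying the conditional law of $Z_j$ by $e^{\ell_j/2}$ gives $\sqrt{1-t}\,e^{-y/4}$ times a normal law. Under that law, $Z_j^\theta-Z_j$ has variance $2t$ and squared mean at most $2y$. Hence
\[
E_0\big[e^{\ell_j/2+D_j/16}\,\big|\,\mathcal G_{j-1}\big]\le\sqrt{\frac{1-t}{1-t/4}}\;e^{-y/4+y/6+t/16}\le1 .
\]
By Markov's inequality, w.h.p.
\begin{equation}\label{lik-D}
\ell(\theta)\le-\tfrac18\sum_jD_j(\theta)+20\log n\qquad\text{for all }\theta\in\mathcal M .
\end{equation}
Also, w.h.p. $n/2\le|Z|^2\le2n$, and the event of Lemma~\ref{lem-key} occurs for no $\theta\in\mathcal M$ with $|\epsilon|\ge n^{-1/2+\delta}$.

By \eqref{compare}, $\ell(\theta)=-ns-\frac12|Z^\theta|^2+O(n^{1+\alpha})$ and $|Z^\theta|^2=ne^{-2s+O(n^\alpha)}$. So $\ell(\theta)\ge-\log^2n$ forces $|s|\le Cn^\alpha$ and $|Z^\theta|^2\le Cn^{1+\alpha}$. Passing to the nearest point of $\mathcal M$ then changes $\ell$ by $o(1)$, again by \eqref{compare}. At that point, \eqref{lik-D} gives $\ell\le20\log n$ and $\sum_jD_j\le C\log^2n$. Lemma~\ref{lem-key} yields $|\epsilon|<n^{-1/2+\delta}$ there. Some $j$ has $|\log\rho_j|\le Cn^{-1/2}\log n$, so \eqref{vbound} gives $|s|\le Cn^{\alpha-1/2+\delta}=Cn^{-3\delta}$. This proves \eqref{local}.

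In particular, w.h.p. both estimators lie in $\mathcal R$, and $\theta_0$ belongs to the set on which $\widetilde L_n$ is maximized.

\subsection{Quadratic Expansion and Proof of Theorem~\ref{thm-rate} (1)}
Put $x_j:=s+\epsilon a_j$ and $y_j:=\epsilon b_j$. For deterministic weights $w_j\in[0,1]$, set $W:=\sum_jw_j$, $\bar a:=W^{-1}\sum_jw_ja_j$, $\bar x:=s+\epsilon\bar a$ and $\ell^w:=\sum_jw_j\ell_j$. Define
\[
\Lambda^w:=\sum_jw_j(x_j\zeta_j+y_jZ_j)=\bar xY^w+\epsilon V^w,\qquad
Q^w:=\sum_jw_j(2x_j^2+y_j^2)=2W\bar x^2+J^w\epsilon^2,
\]
where
\[
Y^w:=\sum_jw_j\zeta_j,\quad V^w:=\sum_jw_j\{(a_j-\bar a)\zeta_j+b_jZ_j\},\quad J^w:=\sum_jw_j\{2(a_j-\bar a)^2+b_j^2\}.
\]
We drop the superscript when $w\equiv1$. For $\theta\in\mathcal R$, \eqref{vbound} and \eqref{mbound} give
\begin{equation}\label{taylor}
|x_j|+|y_j|\le Cn^{-2\delta},\qquad|\log\rho_j+x_j|+|\beta_j+y_j|\le Cn^{-2\delta}|\epsilon| .
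\end{equation}
The bounds for $x_j$ and $\rho_j$ hold surely. Now
\[
\ell_j=\tfrac12(1-\rho_j^2)\zeta_j-\rho_j^2\beta_jZ_j-\big[\tfrac12(\rho_j^2-1)-\log\rho_j+\tfrac12\rho_j^2\beta_j^2\big].
\]
Let $e_j:=|x_j|+|y_j|+|\epsilon|$. The coefficients of $\zeta_j$ and $Z_j$ differ from $x_j$ and $y_j$ by $O(n^{-2\delta}e_j)$, and the bracket differs from $x_j^2+y_j^2/2$ by $O(n^{-2\delta}e_j^2)$. Apply \eqref{expo}, with $t=n^{2\delta}$, to the errors in the coefficients. W.h.p., on $\mathcal R\cap\mathcal M$,
\begin{equation}\label{laq}
\big|\ell^w-\Lambda^w+\tfrac12Q^w\big|\le Cn^{-2\delta}(Q^w+n\epsilon^2+\log n).
\end{equation}
The gradients of $\ell^w,\Lambda^w,Q^w$ on $\mathcal R$ are $O(n^2)$ w.h.p., so \eqref{laq} extends to all of $\mathcal R$.

Next take $w_j=1_{\{j>\eta n\}}$. On $\mathcal R$ we have $D_j\le C\{(\rho_j-1)^2(2+\zeta_j)+\beta_j^2\}$. By \eqref{taylor} and \eqref{expo} with $t=1$, w.h.p. on $\mathcal R\cap\mathcal M$,
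\[
|Z^\theta-Z|^2\le\eta n,\qquad\sum_{j>\eta n}D_j\le C(Q^w+n^{1-4\delta}\epsilon^2+\log n).
\]
Choose the point of $\mathcal M$ with the smallest $\epsilon\ge n^{-1/2+\delta}$ and with $s$ nearest to $-\epsilon\bar a$. It lies in $\mathcal R$, and $Q^w\le J^w\epsilon^2+1$ there. Lemma~\ref{lem-key}, applied over $\mathcal M$, gives $J^w\ge cn$ w.h.p. Being a minimum over the centering constant, $J^w$ is monotone in the weights. Hence w.h.p.
\begin{equation}\label{info}
cn\le J^w\le n^2\qquad\text{for }w_j=1\text{ and for }w_j=j/n,
\end{equation}
where the upper bound comes from \eqref{vbound} and \eqref{mbound}. This proves (1).

\subsection{Proof of Theorem~\ref{thm-rate} (2) and (3)}
Let $(\theta,w_j)$ be $(\widehat\theta_n,1)$ or $(\widetilde\theta_n,j/n)$. W.h.p. $\ell^w(\theta)\ge0$, so $Q^w/4\le\Lambda^w+1$ by \eqref{laq} and \eqref{info}. The Cauchy--Schwarz inequality then yields
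\begin{equation}\label{basic}
2W\bar x^2+J^w\epsilon^2\le C(1+N^w),\qquad N^w:=\frac{(Y^w)^2}{2W}+\frac{(V^w)^2}{J^w}.
\end{equation}
The first term of $N^w$ has mean at most one. The second needs care, because $\bar a$ is not predictable.

Let $W_j:=\sum_{i\le j}w_i$ and $w_j':=w_jW_{j-1}/W_j$, and let $\bar a_j,\bar\zeta_j$ be the weighted means of the first $j$ terms. The updating formula for a weighted covariance gives
\[
\sum_jw_j(a_j-\bar a)\zeta_j=\sum_{j\ge2}w'_j(a_j-\bar a_{j-1})(\zeta_j-\bar\zeta_{j-1}),\qquad
\sum_jw_j(a_j-\bar a)^2=\sum_{j\ge2}w'_j(a_j-\bar a_{j-1})^2 .
\]
Thus $V^w=V'-V''$, where $V'$ is the terminal value of a locally square integrable martingale with predictable variation at most $J^w$, and
\[
(V'')^2\le J^w\Upsilon,\qquad\Upsilon:=\sum_{j\ge2}w_j\bar\zeta_{j-1}^2,\qquad E_0[\Upsilon]\le C\sum_j\frac{w_j}j .
\]
So $\Upsilon=O_P(1)$ for $w_j=j/n$, and $\Upsilon=O_P(\log n)$ for $w_j=1$.

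Stopping and Chebyshev's inequality give $P_0(V'^2>ty,\ J^w\le y)\le1/t$. Apply this on the $O(\log n)$ shells $y/2\le J^w\le y$, $y=2^kcn$, allowed by \eqref{info}. Taking $t$ to be a large multiple of $2^k$, and then of $\log n$, we obtain
\[
nV'^2/(J^w)^2=O_P(1),\qquad V'^2/J^w=O_P(\log n).
\]
Hence $N^w=O_P(\log n)$ for both weights, and \eqref{basic} proves (3). For $w_j=j/n$ it gives
\[
n\epsilon^2\le C\{1+(Y^w)^2/W+\Upsilon+nV'^2/(J^w)^2\}=O_P(1).
\]
Finally $|s|\le|\bar x|+|\epsilon||\bar a|$, $\bar x=O_P(\sqrt{(\log n)/n})$ and $\max_j|\log r_j|\ge\log n$. This proves (2).

We shall also need an expansion of the QMLE. Write $\Lambda(u)=u^\top\mathsf S_n$ and $Q(u)=u^\top I_nu$ for $u=(\epsilon,s)^\top$. The maximizer $u^*=I_n^{-1}\mathsf S_n$ of $\Lambda-Q/2$ has $Q(u^*)=N=O_P(\log n)$, so it lies in $\mathcal R$ w.h.p. At $u^*$ and at $\widehat u:=\widehat\vartheta_n-\vartheta_0$, the error in \eqref{laq} is $o_P(1)$. Since $\ell(\widehat u)\ge\ell(u^*)$,
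\begin{equation}\label{linear}
Q(\widehat u-u^*)=o_P(1),\qquad\widehat H_n-H_0=V/J_n+o_P(J_n^{-1/2}).
\end{equation}

\subsection{Proof of \eqref{lower}}\label{s-lower}
First consider a deterministic design. Lemma~\ref{lem-holder} and $[f]_{H_0}\le\|f\|_{H_0}$ show that the contrast $f\mapsto\partial_H\Pi^H_{S_{j-1}}f(\tau_j)|_{H=H_0}$ has norm at most $Cr_j^{H_0}$. Thus $E_0[b_j^2]\le C$.

Let $\Sigma_H=\mathsf L\mathsf L^\top$ be the Cholesky factorization. Differentiating it shows that $b=GZ$, where $G$ is the strictly lower triangular part of $\mathsf L^{-1}(\partial_H\Sigma_H)\mathsf L^{-\top}$ at $H_0$. Triangular truncation increases the operator norm by a factor of at most $C\log n$ \cite{KP}. So $\|G\|_{\rm op}\le Cn^\alpha\log n$ by \eqref{compare}. By Gaussian concentration, outside an event of probability $O(n^{-p})$ for every $p$,
\begin{equation}\label{few}
\big||b|-\|G\|_F\big|\le Cn^\alpha\log^2n=o(\sqrt n),\qquad\|G\|_F^2=E_0[|b|^2]\le Cn .
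\end{equation}
By a union bound, the bounds on $|b|$ and $\|G\|_F$ hold w.h.p. for any rule with polynomially many outcomes, with $G$ evaluated at the realized design. Together with \eqref{info}, this proves Remark~\ref{rem-few}.

Now let $m:=\lfloor\frac\alpha2\log_2n\rfloor$, $n_{-1}:=0$ and $n_k:=\lfloor4^{k-m}n\rfloor$ for $0\le k\le m$. Put $Y_k:=\sum_{j\le n_k}\zeta_j$. For $n_{k-1}<j\le n_k$ choose $\tau_j:=\tau_{j-1}+e^{A_k}$, where
\[
A_0:=-n^\alpha/2,\qquad A_k:=A_{k-1}-2^{m-k}m^{-1/2}\operatorname{sign}(Y_{k-1})
\]
and $\operatorname{sign}(0):=1$. Since $|A_k-A_0|\le n^{\alpha/2}$, Assumption~\ref{ass-rule} holds for large $n$. There are at most $2^m$ outcomes, and
\[
\sum_j(\log r_j-A_m)^2\le\sum_{k=0}^m\frac{n_k4^{m-k}}{m}\le2n .
\]
By \eqref{vbound} and \eqref{few}, $|\bar a-A_m|\le C$ and w.h.p. $J_n\le Cn$. The three terms $\sum_j(a_j-\log r_j)\zeta_j$, $(A_m-\bar a)Y_m$ and $\sum_jb_jZ_j$ are therefore $O_P(\sqrt n)$. Summation by parts gives
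\[
V=\sum_j(\log r_j-A_m)\zeta_j+O_P(\sqrt n)=\frac1{\sqrt m}\sum_{k=1}^m2^{m-k}|Y_{k-1}|+O_P(\sqrt n).
\]
The leading term has mean at least $c\sqrt{mn}$ and $L^2$-norm at most $C\sqrt{mn}$. The Paley--Zygmund inequality and \eqref{linear} prove \eqref{lower}.\qed

\subsection{Proof of Theorem~\ref{thm-clt}}
As in Jacod's approach to stable convergence \cite{Jac}, we show that the score is asymptotically orthogonal to the path. We may take $\sigma_0=1$. Fix $t\in[0,1]$ and differentiate the first identity in \eqref{newton} at $H_0$:
\[
\sum_{j\le k}b_j\phi_j^{H_0}(t)=\sum_{j\le k}\sqrt{v_j(H_0)}\,\partial_H\chi^{H}_j(t)\,Z_j-\partial_H\Pi^H_{S_k}X(t).
\]
Apply Lemma~\ref{lem-holder} with $\gamma=H_0-\kappa$. The last term is $O_P(1)$ uniformly in $k$, and the martingale has predictable variation at most $C\sum_jr_j^{2\kappa}$. At most $1/r$ indices have $r_j\ge r$, so this is bounded by a deterministic $o(n)$. Doob's inequality gives
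\begin{equation}\label{orth}
\max_{k\le n}\Big|\sum_{j\le k}b_j\phi_j^{H_0}(t)\Big|=o_P(\sqrt n).
\end{equation}

Fix $h\in\R^2$ and take $(\epsilon,s)^\top=\varphi_nh$. Under $P$ we have $Q\to h^\top\Gamma h$. By \eqref{info}, $\epsilon=O(n^{-1/2})$ and $\max_j|x_j|=O_P(n^{\alpha-1/2})$. Fix $R>0$. Let $\Lambda'$ be the sum $\Lambda$ stopped just before its predictable variation exceeds $R$ or $|x_j|$ exceeds $n^{-\delta}$, and let $Q'$ be its predictable variation. On $\{h^\top\Gamma h<R\}$, the $P$-probability of stopping tends to zero.

Let $\nu$ be a contrast on $[0,1]$ and put $g_j:=\nu(\phi_j^{H_0})$, so that $\sum_jg_j^2\le|\nu|_{H_0}^2$. For bounded $f$, the variable $F:=f(U)\exp(i\nu(X)+\frac12|\nu|_{H_0}^2)$ satisfies
\[
E_0[F|\mathcal G_n]=f(U)\exp\Big(i\sum_jg_jZ_j+\tfrac12\sum_jg_j^2\Big).
\]
For small real $x$ and any real $y$,
\[
E_0[e^{i(x\zeta_1+yZ_1)}]=(1-2ix)^{-1/2}\exp\Big\{-ix-\frac{y^2}{2-4ix}\Big\}=\exp\{-(x^2+y^2/2)(1+O(|x|))\}.
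\]
Divide $\exp(i\Lambda'+i\sum_jg_jZ_j)$ by the product of the conditional characteristic functions of its increments. The result is the terminal value of a bounded martingale that starts at one. The cross term $\epsilon\sum b_jg_j$, summed up to the stopping index, is bounded and tends to zero by \eqref{orth}. Hence
\[
E_0[F\exp(i\Lambda'+Q'/2)]\to E_0[F].
\]
These variables $F$ span a dense subspace of $L^1(P_0)$ and $Q'\le R$, so the convergence holds for every $F\in L^1(P_0)$. Take
\[
F=\frac{\mathrm dP}{\mathrm dP_0}\,F'\,e^{-h^\top\Gamma h/2}\,1_{\{h^\top\Gamma h<R\}}
\]
with $F'$ bounded, and let $R\to\infty$. We obtain $\varphi_n^\top\mathsf S_n\to\Gamma^{1/2}N$ stably under $P$. The first assertion now follows from \eqref{linear}.

We have $J_n^{-1}=(I_n^{-1})_{11}$. Passing to subsequences along which the direction of the first row of $\varphi_n$ converges, we get $J_n^{1/2}(\widehat H_n-H_0)\to\mathcal N(0,1)$. By \eqref{vbound}, \eqref{mbound} and \eqref{local}, replacing $\theta_0$ by $\widehat\theta_n$ changes $a_j$ by $o_P(1)$ and $b_j$ by $o_P(1)(1+|b_j|)$, uniformly in $j$. Thus $\widehat J_n/J_n\to1$ by \eqref{info}.

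If $P=P_0$, then $\ell$ is the true log-likelihood ratio. In that case \eqref{laq} gives local asymptotic mixed normality, and \eqref{linear} says that the QMLE is asymptotically centering, hence efficient.\qed

\section{Proof of Lemma~\ref{lem-holder}}\label{s-holder}
\subsection{A Mean Value Formula}
For a bounded cell $I=(a,b)$ set $p_I(x):=|x-a||x-b|/|I|$. For a half-line with endpoint $a$ set $p_I(x):=|x-a|$. Let $f$ and $H$ be real, and put $g:=\Pi_S^Hf$. Let $l_I$ be the affine function equal to $f$ on $\partial I$, taken constant if $I$ is a half-line. We claim that for $x\in I$,
\begin{equation}\label{mean}
(g-l_I)(x)=\int_{I^c}P^H_I(x,y)(g-l_I)(y)\dd y,\qquad
P^H_I(x,y):=\frac{\cos\pi H}{\pi|x-y|}\Big(\frac{p_I(x)}{p_I(y)}\Big)^{H+1/2}.
\end{equation}
This is the Poisson kernel of Riesz \cite{Riesz}, which also appears in the prediction and interpolation formulas for fBm \cite{NP,Mol}. We include a proof.

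Write $g=c+\sum_{z\in S}\nu_z|\cdot-z|^{2H}$ with $\sum_z\nu_z=0$. The restriction of $(g-l_I)p_I^{-H-1/2}$ to $I$ extends to a holomorphic function $F$ on $(\mathbb C\setminus\R)\cup I$. At an endpoint, $F$ is of the order of the distance to the power $-|H-\frac12|$. At infinity it decays like a negative power; for a half-line this uses $\sum_z\nu_z=0$. Cauchy's formula gives
\[
F(x)=\frac1\pi\int_{I^c}\frac{\im F(y+i0)}{y-x}\dd y .
\]
To the left of $I$, each term of $F(y+i0)$ equals its real counterpart times $e^{-i\pi(H+1/2)}$ or $e^{i\pi(H-1/2)}$. Both factors have imaginary part $-\cos\pi H$. To the right of $I$ the factors are conjugated. This proves \eqref{mean}. The same argument applied to $p_I^{-t}$ gives
\begin{equation}\label{mass}
\frac1\pi\int_{I^c}\Big(\frac{p_I(x)}{p_I(y)}\Big)^{t}\frac{\mathrm dy}{|x-y|}=\frac1{\sin\pi t},\qquad0<t<1 .
\end{equation}

\subsection{Contraction}
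Let $p(x):=p_I(x)$ for $x$ in the cell $I$. For $y\notin I\cup S$ we have $p(y)\le d(y,S)\le d(y,I)\le p_I(y)$. Let $\mathcal B$ be the Banach space of Borel functions on $\R\setminus S$ with norm $\sup|u|/p^\gamma$. Define $\mathcal P^Hu(x):=\int_{I^c}P_I^H(x,y)u(y)\dd y$ for $x\in I$. For complex $H$, \eqref{mass} with $t=\re H+\frac12-\gamma$ shows that
\begin{equation}\label{contract}
\int_{I^c}|P^H_I(x,y)|\,p_I(y)^\gamma\dd y=\frac{|\cos\pi H|}{\cos\pi(\re H-\gamma)}\,p(x)^\gamma .
\end{equation}
For small $\kappa$ the factor on the right is bounded by a constant less than one. So $\mathcal P^H$ is a contraction on $\mathcal B$, uniformly in $S$.

Let $l$ be the function equal to $l_I$ on the closure of each cell $I$. For real $H$, the function $u:=g-l$ is $O(d(x,S)^{\min(2H,1)})$ near $S$ and $O(1+|x|^{2H-1})$ at infinity, so $u\in\mathcal B$. By \eqref{mean},
\[
u=\mathcal P^Hu+w^H,\qquad w^H(x):=\int_{I^c}P_I^H(x,y)(l-l_I)(y)\dd y\quad(x\in I).
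\]
With $r=d(y,I)$ we have
\[
|(l-l_I)(y)|\le[f]_\gamma\big(3r^\gamma+|I|^{\gamma-1}r\,1_{\{r>|I|\}}\big).
\]
The first term is handled by \eqref{contract}. For the second, use $p_I(y)\ge r^2/|I|$ and $|x-y|\ge r$. With $t=\re H+\frac12$, it contributes at most $C[f]_\gamma$ times
\[
p(x)^{t}|I|^{t+\gamma-1}\int_{|I|}^\infty r^{-2t}\dd r\le Cp(x)^t|I|^{\gamma-t}\le Cp(x)^\gamma .
\]
So $\|w^H\|_{\mathcal B}\le C[f]_\gamma$ on the whole disc. The series $\sum_k(\mathcal P^H)^kw^H(x)$ converges uniformly there, and its terms are holomorphic by the theorems of Fubini and Morera. It extends $u(x)$ and is bounded by $C[f]_\gamma d(x,S)^\gamma$. Since $|l(x)-f(x')|\le[f]_\gamma d(x,S)^\gamma$, the first bound follows. It extends to complex $f$ by linearity.

For the second bound, let $y'\in S$ be nearest to $y$ and put $k:=\frac12(|\cdot-y'|^{2H}-|\cdot-y|^{2H})$. Then $c_H(x,y|S)=k(x)-\Pi^H_Sk(x)$. For small $\kappa$ we have $2\re H-1<h<2\re H$. If $|y-y'|=1$, it follows that $|k'(z)|\le C(|z-y|^{h-1}+|z-y'|^{h-1})$. By scaling, the $h$-H\"older seminorm of $k$ on $\R$ is at most $C|y-y'|^{2\re H-h}$. The first bound with $\gamma=h$ completes the proof.\qed

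\section{Proof of Lemma~\ref{lem-key}}\label{s-key}
\subsection{Notation}
Let $r_*$ solve $\sigma r_*^H=\sigma_0r_*^{H_0}$. Divide time by $r_*$ and space by $\sigma_0r_*^{H_0}$. This leaves $Z_j,Z^\theta_j,\rho_j$ unchanged and makes $\sigma=\sigma_0=1$. From now on the times are arbitrary distinct predictable points of $\R$.

Let $K$ be a large constant, and define
\[
\Delta_xf:=f(x+3K)-3f(x+2K)+3f(x+K)-f(x).
\]
Then $|\Delta_x|_h^2$ is $K^{2h}$ times a smooth positive function of $h$. Put
\[
A:=\max(|\Delta_0|_H,|\Delta_0|_{H_0}),\qquad\psi_x:=\Delta_x/A,\qquad\omega:=|\psi_0|_H^2-|\psi_0|_{H_0}^2 .
\]
For large $K$ we have $\partial_h\log|\Delta_0|_h^2\ge1$, and hence
\begin{equation}\label{omega}
A\ge cK^{H_-}\ge1,\qquad|\epsilon|/2\le|\omega|\le1 .
\end{equation}
For $z\in\R^n$ define functions of $x$ by
\[
g_j^h(x):=\psi_x(\phi_j^h),\qquad q_k^h:=\sum_{j\le k}(g_j^h)^2,\qquad M_k^h[z]:=\sum_{j\le k}z_jg_j^h .
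\]
The $g_j^h$ are $\mathcal G_{j-1}$-measurable. For $h\in\{H,H_0\}$, \eqref{explained} gives $q^h_k\le1$, and we set
\[
T_k^h[z]:=\int_\R\big(e^{q_k^h/2}\cos M_k^h[z]-1\big)\dd x .
\]
We shall show that $T_n^H[Z^\theta]$ and $T_n^{H_0}[Z]$ would have to be both close together and far apart on the event of Lemma~\ref{lem-key}. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R)$, and
\[
\|f\|_*^2:=\int_\R\min(|\lambda|,|\lambda|^{2H_--1})|\widehat{f'}(\lambda)|^2\dd\lambda .
\]
Note that $\|f\|_*\le C\|f\|_h$ for all $h\in\Theta_H$.

\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem-hilbert}
The function $u_k:=\Pi^H_{S_k}X-\Pi^{H_0}_{S_k}X$ satisfies $\|u_k\|_*\le C|\epsilon|(|Z_{\le k}|+|Z^\theta_{\le k}|)$. If $\mathcal C$ is the union of the cells of $S_k$ of length at most $L$, then $\|u_k1_{\mathcal C}\|\le C_L\|u_k\|_*$.
\end{lemma}

\begin{proof}
For $|\epsilon|$ bounded away from zero, the first bound follows from \eqref{newton}. For small $|\epsilon|$ we differentiate an analytic family of operators, as in \cite{RW}.

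Let $\mathsf E$ replace a function by its mean on each bounded cell and by zero on the two half-lines. Let $|\partial|^z$ be the Fourier multiplier $|\lambda|^z$. Fix $t<1/2$ with $t>\max_{h\in\Theta_H}|h-\frac12|$. The fractional Hardy and Poincar\'e inequalities (see \cite[Section~1.4]{Gr}) and scaling give
\[
\int_I\frac{|g-\mathsf Eg|^2}{d(x,\partial I)^{2t}}\dd x\le C\iint_{I\times I}\frac{|g(x)-g(y)|^2}{|x-y|^{1+2t}}\dd x\dd y,\qquad
\int_\R\frac{|g(x)|^2}{|x-x_0|^{2t}}\dd x\le C\||\partial|^tg\|^2
\]
for bounded cells $I$ and $x_0\in\R$. The double integral, taken over $\R^2$, is a constant multiple of $\||\partial|^tg\|^2$. In the double integral for $g-\mathsf Eg$, pairs in the same cell contribute as they do for $g$. Pairs in different cells contribute at most $C\int|g-\mathsf Eg|^2d(x,S_k)^{-2t}\dd x$. Therefore
\[
\mathsf Q_z:=|\partial|^z(1-\mathsf E)|\partial|^{-z}
\]
has norm at most $C$ on $L^2$ when $\re z=t$. By duality the same holds when $\re z=-t$. The three lines theorem and Cauchy's inequality show that $z\mapsto\mathsf Q_z$ is Lipschitz in operator norm on compact subsets of $(-t,t)$, uniformly in $S_k$.

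Put $a:=H_0-\frac12$ and $f_h:=|\partial|^a(\Pi^h_{S_k}X)'$. The function $|\partial|^{2h-1}(\Pi^h_{S_k}X)'$ is a multiple of the distribution function of a contrast on $S_k$, so it is a step function in the range of $\mathsf E$. For small $|\epsilon|$ we thus have
\[
f_H\in L^2,\qquad\mathsf Q_{-a-2\epsilon}f_H=0,\qquad\mathsf Q_{-a}f_{H_0}=0 .
\]
Since $u_k$ vanishes on $S_k$, the function $y:=f_H-f_{H_0}$ satisfies $\mathsf Q_ay=y$. The adjoint of $\mathsf Q_a$ is $\mathsf Q_{-a}$, so
\[
\|y\|^2=\langle y,\mathsf Q_{-a}y\rangle=\langle y,(\mathsf Q_{-a}-\mathsf Q_{-a-2\epsilon})f_H\rangle\le C|\epsilon|\,\|y\|\,(\|y\|+\|f_{H_0}\|).
\]
For small $|\epsilon|$ this gives $\|u_k\|_{H_0}\le C|\epsilon||Z_{\le k}|$, which proves the first bound.

For the second, write $u_k=u^{(0)}+u^{(1)}$, where $u^{(1)}$ contains the frequencies $|\lambda|>1$. Both $\|(u^{(0)})''\|$ and the Sobolev norm of $u^{(1)}$ of order $H_-+\frac12$ are at most $C\|u_k\|_*$. The linear interpolant of $u_k$ is zero, so for $x\in\mathcal C$,
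\[
|u_k(x)|\le2\sup_{|y-x|\le L}|u^{(1)}(y)|+L\int_{x-L}^{x+L}|(u^{(0)})''(y)|\dd y .
\]
Square, integrate and use the local Sobolev embedding.
\end{proof}

\begin{lemma}\label{lem-test}
We have $\|\psi_\cdot(f)\|\le C_K\|f\|_*$. Moreover, with $d(x):=d(x,S_k)$, $h\in\Theta_H$ and $R\ge12K$,
\begin{gather}
q_k^h(x)+|\partial_hq_k^h(x)|\le C_K(1+d(x))^{-1-\kappa},\label{qdecay}\\
\|M_k^h[z]\|\le C_K|z_{\le k}|,\qquad\|M_k^h[z]1_{\{d\ge R\}}\|\le C_KR^{-\kappa}|z_{\le k}| .\label{bessel}
\end{gather}
\end{lemma}

\begin{proof}
The first claim is Plancherel's identity. It implies the first part of \eqref{bessel}, since the $\phi_j^h$ are orthonormal.

For $d(x)\le6K$, \eqref{qdecay} follows from the last expression in \eqref{explained} and Lemma~\ref{lem-holder}. For $d(x)>6K$ use $q_k^h(x)=\psi_x(\Pi^h_{S_k}f)$ with $f=k^h_{\psi_x}$, and let $h$ range over the complex disc of radius $2\kappa$ about $\gamma\in\Theta_H$. For $|y-x|\ge d(x)$ and $i=0,1$ we have $|f^{(i)}(y)|\le C_Kd(x)^{2\re h-3-i}$. So $[f]_\gamma\le C_Kd(x)^{2\re h-3-\gamma}$ on $S_k$. Lemma~\ref{lem-holder} gives
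\[
|q^h_k(x)|\le C_Kd(x)^{2\re h-3}\le C_Kd(x)^{-1-\kappa},
\]
and Cauchy's inequality completes the proof of \eqref{qdecay}.

Finally, $M^h_k[z]=\nu*f$, where $f(x):=\psi_x(|\cdot|^{2h})$ and $\nu$ is a contrast on $S_k$ with $|\nu|_h=|z_{\le k}|/2$. On $\{d\ge R\}$ we may replace $f$ by a smooth truncation $f_R$ that vanishes on $[-R/2,R/2]$ and equals $f$ outside $(-R,R)$. It satisfies
\[
|\lambda|^{h+1/2}|\widehat{f_R}(\lambda)|\le\|f_R\|_{L^1}+\|f_R''\|_{L^1}\le C_KR^{2h-2}\le C_KR^{-\kappa}.
\]
Plancherel's identity and \eqref{spectral} give the second part of \eqref{bessel}.
\end{proof}

\begin{lemma}\label{lem-mart}
Let $h\in\{H,H_0\}$ and $0\le m\le n$. Suppose that $z_{\le m}$ is $\mathcal G_m$-measurable, $|z_{\le m}|^2\le9n$, and $z_j=Z_j$ for $j>m$. Then for every $p\ge2$,
\[
E_0\big[|T_n^h[z]-T_m^h[z]|^p\big]^{1/p}\le C_{K,p}\sqrt n\,\log^2n .
\]
\end{lemma}

\begin{proof}
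We omit $h$ and $z$. For each $x$, the sequence $e^{q_k/2}\cos M_k$, $k\ge m$, is a martingale. It differs from $1$ by at most $C(q_k+M_k^2)$, so $T_k$ is a martingale by \eqref{bessel} and Fubini's theorem.

Put $F_k:=e^{q_k/2}\sin M_k$. The derivative of $T_k$ with respect to $Z_k$ is at most $|\langle F_{k-1},g_k\rangle|+C(1+|Z_k|)\|g_k\|^2$ in absolute value. Hence
\begin{equation}\label{incr}
|T_k-T_{k-1}|\le C_K\big(1+|\langle F_{k-1},g_k\rangle|\big)(1+Z_k^2).
\end{equation}
By \eqref{bessel} and duality, $\sum_k\langle F,g_k\rangle^2\le C_K\|F\|^2$ pathwise, for every $F\in L^2$. Also, since $0\le q_b-q_a\le1$ for $a<b$,
\[
\|F_b-F_a\|^2\le C\|M_b-M_a\|^2+C\int(q_b-q_a)\dd x\le C_K\sum_{a<j\le b}(1+z_j^2).
\]
We now use the Rademacher--Menshov decomposition. Each $F_{k-1}$ is the sum of $O(\log n)$ differences $F_b-F_a$ over dyadic blocks $(a,b]$, and each index belongs to $O(\log n)$ dyadic blocks. So, summing over all dyadic blocks in $(0,n]$,
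\[
\sum_k\langle F_{k-1},g_k\rangle^2\le C\log n\sum_{(a,b]}\sum_k\langle F_b-F_a,g_k\rangle^2\le C_K(n+|z|^2)\log^2n .
\]
Every $L^p$-norm of $\max_kZ_k^2$ is $O(\log n)$. Burkholder's inequality and \eqref{incr} finish the proof.
\end{proof}

\subsection{Completion of the Proof}
We choose $K$ large, then $\eta$ small, then $c_0$ small, and we may assume that $n$ is large. Put $m:=\lfloor\eta n\rfloor$ and
\[
\Xi_k:=T_k^H[Z^\theta]-T_k^{H_0}[Z].
\]
Let $z_j:=Z_j^\theta1_{\{|Z^\theta_{\le m}|^2\le9n\}}$ for $j\le m$, and $z_j:=Z_j$ for $j>m$. By Lemma~\ref{lem-mart}, outside an event of probability $C_{\delta,p}n^{-p}$ we have $|Z|^2\le2n$, $|Z_{\le m}|^2\le2m$ and
\begin{equation}\label{good}
|T^H_n[z]-T^H_m[z]|+|T_n^{H_0}[Z]-T^{H_0}_m[Z]|+|T_n^{H_0}[Z]|\le n^{(1+\delta)/2}.
\end{equation}
Here the second term is treated with the same truncation as the first. Suppose that the event of Lemma~\ref{lem-key} also occurs. Then $|Z^\theta|\le3\sqrt n$ and $|Z^\theta_{\le m}|\le3\sqrt{\eta n}$. We derive a contradiction.

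\medskip\noindent\emph{Step 1: $\Xi_n$ is small.}
We use the inequality $|\cos a-\cos b|\le|a-b|\min(1,|a|+|b|)$. With \eqref{bessel} it gives
\[
|T_n^H[Z^\theta]-T_n^H[z]|\le C_K\sqrt n\,|Z^\theta-z|\le C_K\sqrt{c_0}\,n|\epsilon| .
\]
By \eqref{newton}, $M^H_k[Z^\theta]-M_k^{H_0}[Z]=\psi_\cdot(u_k)$. Lemmas~\ref{lem-hilbert} and \ref{lem-test} therefore yield
\[
|\Xi_m|\le C\int|q^H_m-q_m^{H_0}|\dd x+C_K\|u_m\|_*\sqrt{\eta n}\le C_K\eta\,n|\epsilon| .
\]
Since $n|\epsilon|\ge n^{1/2+\delta}$ and $T^H_m[z]=T_m^H[Z^\theta]$, \eqref{good} now gives
\begin{equation}\label{small}
|\Xi_n|\le n|\epsilon|\big(C_K\sqrt{c_0}+C_K\eta+n^{-\delta/2}\big).
\end{equation}

\medskip\noindent\emph{Step 2: the design fills long intervals.}
By \eqref{vbound}, $\log\rho_j=-\epsilon(\log r_j+O(1))$. So there is $L\ge1$, depending only on $\Theta_H$, such that $r_j\notin[1/L,L]$ implies $D_j\ge c\epsilon^2$. Call such steps irregular. If $c_0\le c\eta$, there are at most $2\eta n$ of them, even if all the first $m$ steps are irregular.

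A regular step does not increase the number of cells longer than $L$, and an irregular step increases it by at most one. Let $\mathcal C$ be the union of the cells of $S_n$ of length at most $L$. Then $\mathcal C\cup S_n$ has at most $2\eta n+1$ components. The points added at regular steps are at least $1/L$ apart. Hence the set $\mathcal A:=\{x:[x,x+3K]\subset\mathcal C\cup S_n\}$ satisfies, with $d=d(\cdot,S_n)$ and $R\ge1$,
\begin{gather}
n/L-C_K\eta n\le|\mathcal A|\le Ln,\label{cover}\\
|\mathcal A^c\cap\{d\le R\}|\le C_KR\eta n,\qquad\int_{\mathcal A^c}(1+d)^{-1-\kappa}\dd x\le C_K\eta n .\label{uncover}
\end{gather}

\medskip\noindent\emph{Step 3: $\Xi_n$ is large.}
Write $q=q_n^H$, $q_0=q_n^{H_0}$, $M=M_n^H[Z^\theta]$, $M_0=M_n^{H_0}[Z]$ and $\mathcal E=e^{q_0/2}\cos M_0$. Then
\[
\Xi_n=\int_\R\Big\{(e^{(q-q_0)/2}-1)\,\mathcal E+e^{q/2}(\cos M-\cos M_0)\Big\}\dd x .
\]
For $x\in\mathcal A$, the support of $\psi_x$ lies within distance $L$ of $S_n$. By \eqref{explained} and Lemmas~\ref{lem-holder} and \ref{lem-hilbert},
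\[
|q-q_0-\omega|\le C|\epsilon|/A^2\ \text{ on }\mathcal A,\qquad
\|(M-M_0)1_{\mathcal A}\|\le\frac8A\|u_n1_{\mathcal C}\|\le\frac{C|\epsilon|\sqrt n}A .
\]
These constants do not depend on $K$. So the integral over $\mathcal A$ differs from $(e^{\omega/2}-1)\int_{\mathcal A}\mathcal E\dd x$ by at most $Cn|\epsilon|/A$.

On $\mathcal A^c$, use \eqref{uncover} and Lemma~\ref{lem-test} with $R=\eta^{-1/2}$:
\[
\int_{\mathcal A^c}\Big(q_0+\frac{|q-q_0|}{|\epsilon|}\Big)\dd x\le C_K\eta n,\qquad
\int_{\mathcal A^c}\min(1,M^2+M_0^2)\dd x\le C_K\eta^\kappa n .
\]
Also $\|M-M_0\|\le C_K|\epsilon|\sqrt n$. By the Cauchy--Schwarz inequality, the integral over $\mathcal A^c$ is at most $C_K\eta^{\kappa/2}n|\epsilon|$ in absolute value.

Next, $|\mathcal E-1|\le C\{q_0+\min(1,M_0^2)\}$. With \eqref{good} and \eqref{cover} this gives, for small $\eta$ and large $n$,
\[
\int_{\mathcal A}\mathcal E\dd x=|\mathcal A|+T_n^{H_0}[Z]-\int_{\mathcal A^c}(\mathcal E-1)\dd x\ge\frac n{2L}.
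\]
Finally, $|e^{\omega/2}-1|\ge|\epsilon|/8$ by \eqref{omega}. Altogether,
\[
|\Xi_n|\ge n|\epsilon|\Big(\frac1{16L}-CK^{-H_-}-C_K\eta^{\kappa/2}\Big).
\]
With $K$, $\eta$ and $c_0$ chosen in the stated order, this contradicts \eqref{small}. The proof of Lemma~\ref{lem-key} is complete.\qed

\end{document}
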